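# The worst-case complexity of convex minimization utilizing unshifted Newton solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dogleg strategies and their polynomial refinements approximate the trust region step from products and solves with the unshifted Hessian. The best dimension-free guarantee of any method built from these operations, deterministic or randomized, is determined up to constant factors. Suppose that the Hessian is positive definite, bounded by $L$ and $M$-Lipschitz, that the initial level set lies within distance $D$ of the minimizer, and that these constants are known. The optimal error after $k$ operations is then of order $\min\{LD^2/k^2,\ MD^3/\sqrt{k}\}$. The second rate is attained by a new, locally q-quadratically convergent algorithm which alters only the right-hand side of the Newton equations. If $D$ bounds only the initial distance, unshifted solves do not improve upon the first rate. For quasi-self-concordant functions whose level set has a radius of $\rho$ natural trust radii, halving a known error bound takes on the order of $\rho^2/\log^2\rho$ operations. With a fixed radius, the classical strategies can need exponentially many.

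*Keywords:* Model-trust region algorithms; Dogleg strategy; Convex optimization; Worst-case complexity

## 1. Introduction

Our subject is the cost of minimizing a smooth convex function from a remote initial guess. The exact model-trust region step, or "hook step", requires solves with a *shifted* Hessian, $H+\mu I$. Many strategies avoid the shift by combining the Newton and Cauchy (steepest descent) directions. They include the dogleg [18], the double dogleg [8], two-dimensional subspace minimization [4], and the quadratic interpolant of McCartin [13]. The last of these papers closes by raising the possibility of higher order interpolants, which it notes would need justification. Extended Krylov methods [1] use the derivatives that such interpolants would match. We ask how fast any such algorithm can be over a whole run.

With shifts, the situation is well understood. For a Lipschitz Hessian, steps on the hook curve give an error $O(k^{-2})$ after $k$ iterations, whatever the conditioning [17]. Acceleration improves this to the optimal $O(k^{-7/2})$ [2, 15]. One shifted solve per iteration suffices for $O(k^{-2})$ [14] and even for $O(k^{-3})$ [9]. For quasi-self-concordant functions [3], the number of trust region steps grows at most linearly with the radius of the level set [5, 12].

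Much less is known without shifts. A single two-dimensional step can be poor [4], Newton's method with a line search can fail [11], and particular families of methods are slow on nonconvex examples [6]. None of this limits an arbitrary hybrid. Neither do the classical lower bounds for gradient methods [16], whose quadratic examples are solved by one Newton step. The positive results for damped Newton steps either involve the smallest Hessian eigenvalue [19], grow exponentially with the radius of the level set [12], or assume smoothness in the norm of the Hessian itself [10].

We prove matching upper and lower bounds for both classes of convex functions, with the dimension unrestricted. To our knowledge, these are the first lower bounds of this kind for arbitrary hybrids, and the first polynomial, condition-free upper bounds for unshifted solves on these classes. We begin by defining the admissible methods and stating the main theorem. We then present the new algorithm, derive its properties, and prove that its rate cannot be improved. Finally, we show by example that the classical strategies, run with a fixed radius, have no comparable guarantee.

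## 2. Newton–Cauchy methods

Consider the minimization of $f\in C^3(\mathbb R^n)$ from an initial point $x_0$. Except in Theorem 4, we assume that $\nabla^2f$ is everywhere positive definite and that $f$ has a minimizer $x_*$, with value $f_*$. Norms are Euclidean, $\|s\|_H^2:=s^THs$, and arithmetic is exact. A subscript $c$ denotes evaluation at the current point $x_c$, and $H_c:=\nabla^2f(x_c)$. The hook curve is

$$s(\mu):=-(H_c+\mu I)^{-1}\nabla f_c,\qquad \mu\ge 0, \tag{1}$$

and $s_N:=s(0)$ is the Newton step.

A *query* specifies two arbitrary vectors $x,v$ and receives

$$f(x),\qquad \nabla f(x),\qquad \nabla^2f(x)\,v,\qquad \nabla^2f(x)^{-1}v. \tag{2}$$

A *Newton–Cauchy method* is any procedure, possibly randomized, that learns about $f$ only through queries. Its memory and its other computations are unrestricted.

The strategies of [4, 8, 13, 18], applied to the exact Hessian, use a bounded number of queries per step. The expansion coefficients of Eq. (1) at its two ends are the vectors $\pm H_c^{j}\nabla f_c$, $j\in\mathbb Z$. Hence interpolants of every order are included, at a cost proportional to the order. So are line searches, momentum and extended Krylov methods. A safeguard that factors $H_c+\mu I$ with $\mu\neq0$ is not.

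We shall use the conditions

$$\|x-x_*\|\le D\quad\text{whenever } f(x)\le f(x_0), \tag{3}$$

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|, \tag{4}$$

$$|\nabla^3f(x)[u,u,v]|\le\Gamma\,\|v\|\;u^T\nabla^2f(x)u. \tag{5}$$

Eq. (5) is quasi-self-concordance [3]. It implies that the Hessian varies by at most a factor $e$ within a distance $1/\Gamma$, which is therefore the natural trust radius. It holds for logistic regression. It also holds, with $\Gamma=1$, for the discrete equilibrium energy of a $p$–$n$ diode, which is a convex quadratic plus a positive combination of the terms $\cosh x_i$.

We define three classes of problems, each containing all dimensions $n$:

- $\mathcal F(L,M,D)$: Eqs. (3) and (4) hold and $\nabla^2f\preceq LI$, where $L=\infty$ is allowed.
- $\mathcal F_0(L,M,D)$: the same, with $L<\infty$ and with Eq. (3) weakened to $\|x_0-x_*\|\le D$.
- $\mathcal Q(\Gamma,D,\Delta)$: Eqs. (3) and (5) hold and $f(x_0)-f_*\le\Delta$. Here we write $\rho:=\Gamma D$.

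All parameters are positive and known to the method. Let $\mathcal E_k$ be the infimum, over Newton–Cauchy methods making $k$ queries, of the worst expected error $\mathbb E f(\hat x)-f_*$ of the output $\hat x$ on a given class. The symbol $\asymp$ denotes equality up to absolute constant factors. Our main result is:

**Theorem 1** (Complexity of Newton–Cauchy methods).

(i) *On $\mathcal F(L,M,D)$, for $k\ge3$,*

$$\mathcal E_k\asymp\min\left\{\frac{LD^2}{k^2},\ \frac{MD^3}{\sqrt k}\right\}. \tag{6}$$

(ii) *On $\mathcal F_0(L,M,D)$, for $k\ge 3$, we have $\mathcal E_k\asymp LD^2/k^2$, however small $M>0$ may be.*

(iii) *On $\mathcal Q(\Gamma,D,\Delta)$, for all sufficiently large $\rho$, the least $k$ with $\mathcal E_k\le\Delta/2$ satisfies $k\asymp\rho^2/\log^2\rho$.*

The upper bound $O(LD^2/k^2)$ is that of Nesterov's accelerated gradient method [16]. The other upper bounds are proved in Section 4, and the lower bounds in Section 5.

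## 3. The repulsive Newton step

When $H_c$ is nearly singular, $s_N$ may be very long and point along a nearly flat direction. Cutting it back to the trust radius then gains almost nothing. The usual remedy adds a convex quadratic to the model, which shifts the matrix. We instead *subtract* a convex quadratic from $f$ and leave the matrix alone.

Given an anchor $x_a$ and a number $\theta>0$, define

$$\Phi(x):=f(x)-\tfrac{\theta}{2}\|x-x_a\|^2, \tag{7}$$

and let $p$ solve

$$H_c\,p=-\nabla\Phi(x_c)=-\nabla f_c+\theta(x_c-x_a). \tag{8}$$

The concave term has been linearized, as in the concave–convex procedure [20]. Its purpose here is that a step of length $\delta$ gains $\theta\delta^2/2$ in $\Phi$, however flat the direction may be.

A *sweep* with radius $\delta$ starts from $x_c:=x_a$ and proceeds as follows.

1. Solve Eq. (8).
2. If $\|p\|\le\delta$, return $x_c+p$.
3. Replace $x_c$ by $x_c+\delta p/\|p\|$.
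4. If $\|x_c-x_a\|>4D$, return $x_a$. Otherwise go to Step 1.

After each sweep, the returned point becomes the anchor if it has a smaller value of $f$. The output at any time is the latest anchor. Each pass through Step 1 costs two queries.

**Algorithm A**, for the class $\mathcal F$, takes as its first anchor the better of $x_0$ and the Newton point from $x_0$. Sweep $j=0,1,\dots$ uses $\delta:=2^{-j}D$ and $\theta:=M\delta$.

**Algorithm B**, for the class $\mathcal Q$, takes $x_0$ as its first anchor. Sweep $j$ uses $\theta:=2^{-j}\Delta/(54D^2)$, with Steps 2 and 3 replaced by:

2′. If $p^TH_cp\le\theta D^2/\rho$, return $x_c$.

3′. Move $x_c$ along $p$ through the distance $\Gamma^{-1}\log\bigl(1+\min\{\Gamma\|p\|,\sqrt\rho\}\bigr)$.

Apart from the cap $\sqrt\rho$, this is the step length of [19].

## 4. Mathematical properties

For $s=tp$, Eqs. (7) and (8) give the identity

$$\Phi(x_c+s)-\Phi(x_c)=\bigl[f(x_c+s)-f_c-\nabla f_c^Ts\bigr]-t\,p^TH_cp-\tfrac\theta2\|s\|^2. \tag{9}$$

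We begin with its immediate consequence.

**Lemma 1.** *Assume Eq. (4) and $\theta=M\delta$. Then Step 3 lowers $\Phi$ by at least $\theta\delta^2/3$, and a point $x_+$ returned in Step 2 satisfies*

$$\|\nabla f(x_+)\|\le\theta\bigl(\|x_c-x_a\|+\delta/2\bigr). \tag{10}$$

**Proof.** In Step 3 we have $0<t<1$, and the bracket in Eq. (9) is at most $\frac12t^2p^TH_cp+M\delta^3/6$. The change in $\Phi$ is thus at most $M\delta^3/6-\theta\delta^2/2=-\theta\delta^2/3$. In Step 2, $\nabla f(x_+)$ differs from $\nabla f_c+H_cp=\theta(x_c-x_a)$ by at most $M\delta^2/2$. □

The next lemma serves both algorithms.

**Lemma 2.** *Assume Eq. (3), $f(x_a)\le f(x_0)$ and $f(x_a)-f_*\le54\theta D^2$. Suppose that each move of a sweep has length at most $D$ and lowers $\Phi$ by at least $\theta D^2/J$. Then the sweep makes at most $1+62J$ solves. If it ends in Step 4, then $f(x_a)-f_*\le7\theta D^2$.*

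**Proof.** Solves take place within $4D$ of $x_a$, where $\Phi\ge f_*-8\theta D^2\ge\Phi(x_a)-62\theta D^2$. This gives the count.

If the sweep ends in Step 4, then $\|x_c-x_*\|>3D$. By Eq. (3), the value of $f$ at $x_*+(x_c-x_*)/3$ exceeds $f(x_0)$. Convexity yields $f_c-f_*\ge3(f(x_a)-f_*)$. On the other hand, $\Phi(x_c)\le f(x_a)$ and $\|x_c-x_a\|\le5D$, so $f_c\le f(x_a)+\frac{25}{2}\theta D^2$. Hence $f(x_a)-f_*\le\frac{25}{4}\theta D^2$. □

We can now describe both the global and the local behavior of the new step.

**Theorem 2.** *On $\mathcal F(\infty,M,D)$, Algorithm A has error $O(MD^3/\sqrt k)$ after $k\ge3$ queries. Moreover, every sufficiently late sweep is a single pure Newton step, so that the anchors converge q-quadratically.*

**Proof.** We first show that the initial anchor, which costs three queries, has error at most $2MD^3$. Suppose that $f(x_0)-f_*>2MD^3$. For each unit vector $u$, Eqs. (3) and (4) give

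$$2MD^3<f(x_*+Du)-f_*\le\tfrac12D^2\,u^T\nabla^2f(x_*)u+\tfrac16MD^3 .$$

Thus $\nabla^2f(x_*)\succeq3MD\,I$ and $H_0:=\nabla^2f(x_0)\succeq2MD\,I$. The Newton point $x_N$ satisfies

$$\|H_0(x_N-x_*)\|=\|H_0(x_0-x_*)-\nabla f(x_0)\|\le MD^2/2,$$

so that $\|x_N-x_*\|\le D/4$. Also $\|\nabla f(x_N)\|\le\frac M2(5D/4)^2\le MD^2$. By convexity, $f(x_N)-f_*\le MD^3/4$.

Now suppose that sweep $j$ begins with error at most $54\theta D^2$, as it does for $j=0$. By Lemma 1, Lemma 2 applies with $J=3\cdot4^j$. If the sweep ends in Step 2, then Eq. (10) and convexity give

$$f(x_+)-f_*\le\|\nabla f(x_+)\|\,\|x_+-x_*\|\le\tfrac92\theta D\cdot6D=27\theta D^2 .$$

For either ending, the next anchor has error at most $27\theta D^2=27\cdot2^{-j}MD^3$. Since $\theta$ is halved, the induction continues. Sweeps $0,\dots,j$ use $O(4^j)$ queries, which proves the rate.

Every point $x_c$ visited in sweep $j$ has $f_c-f_*\le67\theta D^2$. These points therefore tend uniformly to $x_*$, and eventually all sweeps end in Step 2. Eq. (10) then gives $\|\nabla f(x_+)\|=o(\delta)$. Since $\nabla^2f(x_*)$ is positive definite, $x_+$ and the next anchor lie within $o(\delta)$ of $x_*$. The first direction of any sweep is the pure Newton step. In the next sweep it has length $o(\delta)$, so it is returned at once. Near $x_*$, that step lowers $f$ unless the anchor is already $x_*$. □

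**Theorem 3.** *On $\mathcal Q(\Gamma,D,\Delta)$ with $\rho\ge2$, each sweep of Algorithm B uses $O(\rho^2/\log^2\rho)$ queries, and the error after $j$ sweeps is at most $2^{-j}\Delta$.*

**Proof.** Let $r:=\Gamma\|s\|$. By Eq. (5), the second derivative of $t\mapsto f(x_c+ts)$, $t\ge0$, lies between $e^{-rt}s^TH_cs$ and $e^{rt}s^TH_cs$. Integrating twice as in [3], and using $e^{-r}\ge(2-r)/(2+r)$, we obtain

$$\frac{s^TH_cs}{2+r}\le f(x_c+s)-f_c-\nabla f_c^Ts\le\frac{e^r-1-r}{r^2}\,s^TH_cs. \tag{11}$$

Put $\lambda^2:=p^TH_cp$ and $\ell:=\Gamma\|p\|$. By Eqs. (9) and (11), a move of length $r/\Gamma$ along $p$ changes $\Phi$ by at most

$$\frac{\lambda^2}{\ell^2}\bigl[e^r-1-(1+\ell)r\bigr]-\theta D^2\frac{r^2}{2\rho^2}.$$

The first term is nonpositive for $0\le r\le\log(1+\ell)$. At $r=\log(1+\ell)$ it is at most $-\lambda^2/(2+\ell)$, because $\log(1+\ell)\ge2\ell/(2+\ell)$.

If $\ell\le\sqrt\rho$, then Step 3′ lowers $\Phi$ by at least $\theta D^2/(3\rho^{3/2})$, since the test in Step 2′ has failed. If $\ell>\sqrt\rho$, it lowers $\Phi$ by at least $\theta D^2\log^2(1+\sqrt\rho)/(2\rho^2)$. Every move has length at most $D$. Hence Lemma 2 applies with $J=O(\rho^2/\log^2\rho)$ to any sweep that begins with error at most $54\theta D^2$.

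Suppose that such a sweep ends in Step 2′, and take $s:=x_*-x_c$, so that $\|s\|\le5D$. Eq. (8) and the left half of Eq. (11) give

$$f_c-f_*\le\lambda\|s\|_{H_c}-\frac{\|s\|_{H_c}^2}{2+5\rho}+20\theta D^2\le\frac{2+5\rho}{4}\lambda^2+20\theta D^2\le22\theta D^2 .$$

Both endings thus leave an error of at most $27\theta D^2$, and the result follows by induction. □

The same step is also globally convergent without convexity, although we do not claim that the resulting bound is optimal.

**Theorem 4.** *Let $f$, possibly nonconvex, satisfy Eq. (4), and let $0<\varepsilon\le MD^2$. Suppose that $\|x-x_0\|\le D$ whenever $f(x)\le f(x_0)+\varepsilon D$. Run one sweep with $x_a=x_0$ and $\theta=M\delta=\varepsilon/(2D)$, reversing the move in Step 3 whenever $p^TH_cp<0$. If the Hessians encountered are nonsingular, the sweep returns a point with $\|\nabla f\|\le\varepsilon$ after at most*

$$1+24M^2D^3\bigl(f(x_0)-\inf f+\varepsilon D\bigr)/\varepsilon^3$$

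*solves.*

**Proof.** The choice of sign ensures that $(t^2/2-t)\,p^TH_cp\le0$, so Lemma 1 remains valid. If $\|x_c-x_0\|\le D$, the next point is within $2D$ of $x_0$. Its value is then at most $f(x_0)+2\theta D^2=f(x_0)+\varepsilon D$, so it is in fact within $D$. Consequently Step 4 never ends the sweep, and $\Phi\ge\inf f-\varepsilon D/4$ throughout. Each move gains at least $\varepsilon^3/(24M^2D^3)$, and Eq. (10) bounds the final gradient by $\varepsilon$. □

## 5. The lower bound

We start from a chain of differences, as in [16], and attach a slack variable to each link. The slack variables are cheap near zero, so a Newton solve uses them instead of moving along the chain. A convex barrier, invisible to the local model, makes large slacks expensive.

Fix $k\ge2$ and $0<\tau\le1$, and put

$$m:=5(k+1),\qquad l:=4(k+1),\qquad \sigma:=\tau/300 .$$

Define $(Bz)_i:=m(z_i-z_{i-1})$ for $z\in\mathbb R^m$, with $z_0:=0$. Then $\|B\|\le2m$ and $\|B^{-1}\|\le1$. Let $b\in\mathbb R^m$ have its first $l$ entries equal to $l^{-1/2}$ and the rest zero. Let $\Lambda$ be diagonal with $2k+1$ distinct eigenvalues $c_1,\dots,c_{2k+1}\in[1,2]$, each of multiplicity $d$. For $x=(y,z,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{(2k+1)d}$, set

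$$q(x):=\tfrac12\|Bz+\sigma y-b\|^2+\tfrac12\sigma^2\|z\|^2+\tfrac12w^T\Lambda w. \tag{12}$$

The Hessian of $q$ is $A=G^TG\oplus\Lambda$, where

$$G=\begin{bmatrix}\sigma I&B\\0&\sigma I\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}\sigma^{-1}I&-\sigma^{-2}B\\0&\sigma^{-1}I\end{bmatrix}.$$

Hence $\mu_0I\preceq A\preceq9m^2I$ with $\mu_0:=\sigma^4/(9m^2)$.

Let $E_j$ be the coordinate subspace of the variables $y_i,z_i$ with $i\le l+j$. Both $G$ and $G^{-1}$ map $E_j$ into $E_{j+1}$, and their transposes preserve $E_j$. Therefore

$$\nabla q(0)\in E_0,\qquad AE_j\subset E_{j+1},\qquad A^{-1}E_j\subset E_{j+1}. \tag{13}$$

Next, let $\omega:\mathbb R\to[0,1]$ be smooth and even, with $|\omega'|\le2\sqrt m$. We require $\omega(t)=0$ for $|t|\le m^{-1/2}$ and for $|t|\ge5$, and $\omega(t)=1$ for $2m^{-1/2}\le|t|\le4$. Define the barrier $\psi$ by $\psi(0)=\psi'(0)=0$ and one of

$$\text{(a)}\quad\psi''=2\tau\omega,\qquad\qquad\text{(b)}\quad\psi''=\mu_0\bigl[(1+2/\mu_0)^{\omega}-1\bigr],\quad\tau=1. \tag{14}$$

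Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge2$, our function is

$$F:=q+\chi_Rh,\qquad h(x):=\sum_{i=1}^m\psi(y_i),\qquad\chi_R(x):=\chi(x^TAx/R^2). \tag{15}$$

The initial point is $x_0=0$, where $F=\frac12$. The variables $w$ and the cutoff $\chi_R$ serve to defeat random and very distant queries.

**Lemma 3.** *For $R$ sufficiently large, independently of $d$:*

(i) *$\frac12\mu_0I\preceq\nabla^2F\preceq10m^2I$.*

(ii) *In case* (a), *Eq. (4) holds with $M=5\tau\sqrt m$. In case* (b), *Eq. (5) holds with $\Gamma=O(\sqrt m\log m)$.*

(iii) *$\|x_*\|\le4$. If $\tau=1$, then Eq. (3) holds with $D=8$.*

(iv) *If $F(x)\le\frac12$ and $|z_m|\le1/(100\sqrt m)$, or if $F(x)>\frac12$, then $F(x)-F_*>\frac38$.*

**Proof.** The first three derivatives of $h$ are bounded, since $\psi''$ has compact support. On the support of $\chi_R$ we have $h=O(R)$, and the $j$th derivative of $\chi_R$ is $O(R^{-j})$. Thus, uniformly in $x$ and $d$,

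$$\nabla^2F=A+\chi_R\nabla^2h+O(1/R),\qquad\nabla^3F=\chi_R\nabla^3h+O(1/R).$$

Since $0\le\psi''\le2$, this proves (i). In case (a), $|\psi'''|\le4\tau\sqrt m$. In case (b), $|\psi'''|\le\gamma(\psi''+\mu_0)$ with $\gamma:=2\sqrt m\log(1+2/\mu_0)$, whence

$$\chi_R\,|\nabla^3h[u,u,v]|\le\gamma\|v\|\,u^T(A+\chi_R\nabla^2h)u .$$

This proves (ii), with $\Gamma=2\gamma$.

When $\tau=1$, we have $\psi(t)\ge(|t|-2m^{-1/2})_+^2$ for $|t|\le4$, and $\psi(t)>1$ beyond. So $h\le\frac12$ implies $\|y\|\le3$. For general $\tau$, it follows that $h\le\tau/2$ implies $\|y\|\le3$ and, by convexity, that $h\le\frac12$ implies $\|y\|\le3/\tau$.

Suppose that $F(x)\le\frac12$. Then $q(x)\le\frac12$, so $x^TAx\le4$ and $\chi_R(x)=1$. Hence

$$\sigma\|y\|\le0.01,\qquad\|z\|\le\|Bz\|\le2.01,\qquad\|w\|\le1 .$$

If $\tau=1$, these bounds give $\|x\|\le4$. For any $\tau$, we have $F_*\le F(0,B^{-1}b,0)\le\sigma^2/2\le\tau/2$, so that $\|x_*\|\le4$. This proves (iii).

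The entries of $Bz$ sum to $mz_m$, and those of $b$ sum to $\sqrt l$. Thus $\|Bz-b\|\ge\sqrt{4/5}-\sqrt m\,|z_m|$. Under the first hypothesis of (iv), $F(x)\ge\frac12(\sqrt{4/5}-0.02)^2>0.38$. Since $F_*<10^{-5}$, (iv) follows. □

We now show that a query advances along the chain by at most one link. The gradual exposure of a random rotation is in the spirit of the reduction to block Krylov methods in [7].

**Lemma 4.** *Let $R$, and then $d$, be sufficiently large. For every Newton–Cauchy method making $k$ queries, there is an orthogonal matrix $U$ such that the expected error on $f(x)=F(U^Tx)$ is at least $\frac13$.*

**Proof.** We first examine a single query to $F$. Let $S\supset E_j$ be a subspace containing $x$ and $v$. Suppose that

$$x\notin\operatorname{supp}\chi_R\qquad\text{or}\qquad|y_i|<m^{-1/2}\ \text{ for all } i>l+j. \tag{16}$$

Put $\alpha:=1+2R^{-2}\chi'(x^TAx/R^2)\,h(x)$, which is positive for large $R$. Differentiating Eq. (15) gives $\nabla F(x)\in\alpha Ax+E_j$ and $\nabla^2F(x)=\alpha A+W$, where the range of $W$ lies in $E_j+\mathbb R\,Ax$. If $\nabla^2F(x)u=v$, then $\alpha u=A^{-1}(v-Wu)$. Hence all three vectors in Eq. (2) lie in $S+AS+A^{-1}S$.

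Next, let $\xi_1,\dots,\xi_{2k+1}$ be independent standard Gaussian vectors, and put

$$\mathcal K:=\operatorname{span}\{A^i\xi_r:\ |i|\le k,\ 1\le r\le2k+1\}.$$

As $d\to\infty$, the Gram matrix of the $w$-parts of these generators, divided by $d$, converges in probability to the matrix with entries $\delta_{rr'}\sum_sc_s^{\,i+i'}$. This matrix is positive definite, since a nonzero Laurent polynomial with exponents in $[-k,k]$ has at most $2k$ positive zeros. The law of the $(y,z)$-parts does not depend on $d$. So, for large $d$, with probability at least $0.9$,

$$\|(y,z)\|\le\frac{\|w\|}{200R\sqrt m}\quad\text{for all }(y,z,w)\in\mathcal K. \tag{17}$$

On the support of $\chi_R$ we have $\|w\|\le2R$. Under Eq. (17), therefore, every $x\in E_j+\mathcal K$ satisfies Eq. (16). Since $l+k<m$, every $x\in E_k+\mathcal K$ also satisfies a hypothesis of Lemma 3(iv).

Now fix the random choices of the method and let $U$ be Haar distributed. Given the restriction of $U$ to a subspace $S$, the matrix $U$ is uniform among the orthogonal extensions of that restriction. If a unit vector $u\perp US$ is selected using what has been revealed, then $U^Tu$ is uniform on the unit sphere of $S^\perp$. It may thus be generated as the normalized projection onto $S^\perp$ of a fresh Gaussian vector $\xi$. This reveals $U$ on $S+\mathbb R\xi$. Conditional uniformity persists after this operation, and also after revealing $U$ on any larger subspace determined by the past.

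Starting from $S_0:=E_0$, we reveal $U$ successively on

$$S_j':=S_{j-1}+\operatorname{span}\{\xi_{2j-1},\xi_{2j}\},\qquad S_j:=E_j+S_j'+AS_j'+A^{-1}S_j'.$$

Suppose that the first $j-1$ answers are determined by the information revealed through $S_{j-1}$. Then so is the $j$th query $(x,v)$. Apply the preceding operation to the new components of $x$ and $v$ in turn, using an arbitrary new direction if a component vanishes. This gives $U^Tx,U^Tv\in S_j'$.

If $U^Tx$ satisfies Eq. (16) with index $j-1$, the vectors in the answer lie in $US_j$. The answer is then determined by the information revealed through $S_j$, and the process continues. Otherwise we stop, and complete $U$ and the $\xi_r$ independently. After $k$ queries, the output $\hat x$ is treated in the same way using $\xi_{2k+1}$.

By Eq. (13), $S_j'\subset E_{j-1}+\mathcal K$ and $S_k\subset E_k+\mathcal K$. Under Eq. (17), the process never stops early and $U^T\hat x\in E_k+\mathcal K$. The error then exceeds $\frac38$. Averaged over $U$ and the choices of the method, the error is at least $0.9\cdot\frac38>\frac13$, so some fixed $U$ has the stated property. □

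**Proof of Theorem 1.** The upper bounds follow from [16] and Theorems 2 and 3. For the lower bounds, take $f(x):=aF(8U^Tx/D)$ with $a>0$. By Lemma 4, a suitable $U$ forces an expected error of at least $a/3$.

With barrier (a), Lemma 3 shows that the bounds $L$ and $M$ are respected when

$$a=\min\left\{\frac{LD^2}{640m^2},\ \frac{MD^3}{2560\,\tau\sqrt m}\right\}.$$

For $\tau=1$ we have $f\in\mathcal F(L,M,D)$, which proves (i). For every $\tau$ we have $f\in\mathcal F_0(L,M,D)$, and a sufficiently small $\tau$ proves (ii).

With barrier (b), take $a=2\Delta$. Then $f\in\mathcal Q(\Gamma,D,\Delta)$ whenever $\rho$ exceeds a constant multiple of $\sqrt k\log k$. This permits $k$ as large as a constant multiple of $\rho^2/\log^2\rho$. The error is at least $2\Delta/3$, which proves (iii). □

## 6. An example for the classical strategies

We now compare Algorithms A and B with three standard rules. Each follows a path from $x_c$ to the Newton point until it meets the trust region boundary.

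- The *restricted Newton step* follows the straight segment.
- The *double dogleg* [8] passes through the Cauchy step $s_{SD}:=-\|\nabla f_c\|^2\nabla f_c/(\nabla f_c^TH_c\nabla f_c)$ and then through $\alpha s_N$, where $0.2\le\alpha\le1$. Powell's dogleg is the case $\alpha=1$.
- The *quadratic interpolant* [13] follows $\vartheta^2s_N-\vartheta(1-\vartheta)\beta\nabla f_c$ for $0\le\vartheta\le1$, where $\beta^2:=-2s_N^T\nabla f_c/(\nabla f_c^TH_c\nabla f_c)$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $k$ be sufficiently large, let $1/k\le\delta\le1$, and run one of these rules with the fixed radius $\delta$. Each of $\mathcal F(L,C,C)$ and $\mathcal Q(C\log k,C,1)$ contains a problem in three variables on which $k$ steps leave more than half of the initial error, although every step achieves at least its predicted decrease. Here $L=Ck$ for the double dogleg, and $L=C$ for the other two rules.*

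**Proof.** As in [6], we prescribe the iterates and then interpolate. Put $N:=100k$, $K:=N^6$ and $\eta:=K^{-25}$. Let $Q:=\operatorname{diag}(1,\kappa)$, with $\kappa:=N$ for the double dogleg and $\kappa:=1$ otherwise. For $w\in\mathbb R^2$ and $|y|\le1$, the function will be

$$f(w,y)=\tfrac12w^TQw+\tfrac\eta2\bigl(y-\phi(w_1)\bigr)^2. \tag{18}$$

At each iterate we shall arrange that $\phi(w_1)=y$ and $\phi'(w_1)=\pm K$, with the sign of $y$ (plus if $y=0$). Then

$$\nabla f_c=(Qw,0),\qquad s^TH_cs=s_w^TQs_w+\eta(s_y\mp Ks_1)^2,\qquad s_N=-(w,\pm Kw_1). \tag{19}$$

These formulas define the iterates without further reference to $\phi$. Start from $w=(1,1/\kappa)$ and $y=0$, and write $r:=\kappa w_2/w_1$. We claim that, for $k$ steps,

$$0.9\le w_1\le1,\qquad\tfrac12\le|r|\le2,\qquad|y|\le1 .$$

While these bounds hold, each step has length $\delta$ and the form $ts_N-\nu\nabla f_c$ with $t,\nu\ge0$. Its last component shows that $t\le2/K$, and our choice of sign preserves $|y|\le1$. The step multiplies $w_1$ by $1-t-\nu$ and $w_2$ by $1-t-\kappa\nu$.

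For the restricted Newton step, $\nu=0$. For the quadratic interpolant, $\beta^2\le2$ and so $\nu\le\sqrt{2t}$. In both cases $r$ remains equal to $1$.

For the double dogleg, $\|s_{SD}\|\le12/N<\delta<\|\alpha s_N\|$. The step thus lies on the second leg, at most a fraction $10/K$ of the way along it. Hence

$$\nu=\bar\nu\,\bigl(1+O(1/K)\bigr),\qquad\bar\nu:=\frac{1+r^2}{1+\kappa r^2}\le\frac5N .$$

The values $t=0$, $\nu=\bar\nu$ would replace $r$ by $-1/r$, using multipliers of modulus at least $\frac15$. The actual step therefore replaces $\log|r|$ by $-\log|r|+O(1/K)$.

In every case $t+\nu\le6/N$, and the claim follows by induction. Moreover $\delta\le2K(t+\nu)$, so each step decreases $w_1$ by at least $K^{-2}$. Using disjoint bump functions, we may thus choose a smooth $\phi$, supported in $[\frac12,\frac32]$, that takes the prescribed values and slopes. Its derivatives of orders zero to three are $O(K^6)$.

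Extend Eq. (18) to $\mathbb R^3$ by

$$f:=\tfrac12w^TQw+\tfrac\eta2y^2+\psi(y)+\eta\,\chi(y^2/4)\bigl[\tfrac12\phi(w_1)^2-y\,\phi(w_1)\bigr].$$

Here $\psi(0)=\psi'(0)=0$, and either $\psi''=\omega$ or $\psi''=\eta[(1+1/\eta)^\omega-1]$. Now $\omega$ is a fixed smooth even ramp, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$.

The last term of $f$ and its first three derivatives are $O(\eta K^{12})=O(\sqrt{\eta/K})$. That term is affine in $y$ for $|y|\le2$, and $\psi''=1$ elsewhere. Its second derivative on $(u,u)$, and its third derivative on $(u,u,v)$ with $\|v\|=1$, are therefore

$$O(K^{-1/2})\,\bigl[u_w^TQu_w+(\eta+\psi'')u_y^2\bigr].$$

Thus $\nabla^2f$ is positive definite, $x_*=0$, $f_*=0$, $L=O(\kappa)$ and $D=O(1)$. The first choice of $\psi$ gives $M=O(1)$, and the second gives $\Gamma=O(\log k)$.

At every iterate $f=\frac12w^TQw$, which exceeds $f(x_0)/2$ by the claim. By Eq. (19), this value is no larger than the one predicted by the preceding model. □

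Note that the usual ratio test never reduces the radius on this example. The theorem thus also covers the standard update when $\delta$ is both the initial and the maximal radius. With such radii, the three rules can need $e^{\Omega(\rho)}$ steps on $\mathcal Q$. The quadratic interpolant has no rate in terms of $L$, $M$ and $D$ at all, although steepest descent has one.

## 7. Conclusion

We have determined the dimension-free worst-case complexity of Newton–Cauchy methods on three classes of convex problems. Table 1 sets the results beside those known for shifted solves.

**Table 1.** Summary of condition-free guarantees

| Method | Error on $\mathcal F(\infty,M,D)$ after $k$ steps | Steps to halve the error on $\mathcal Q$ |
|---|---|---|
| Accelerated hook steps [5, 15] | $O(MD^3/k^{7/2})$ | $O(\rho^{2/3})$, up to logarithms |
| Hook steps [12, 17] | $O(MD^3/k^2)$ | $O(\rho)$ |
| Best Newton–Cauchy method (counting queries) | $\asymp MD^3/\sqrt k$ | $\asymp\rho^2/\log^2\rho$ |
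| Dogleg or quadratic interpolant, fixed radius as in Theorem 5 | no uniform rate | $e^{\Omega(\rho)}$ |

By Eq. (6), hybridization can do no better in the worst case than the better of two separate algorithms, one using only gradients and one using the repulsive Newton step. In particular, higher order interpolation cannot recover the guarantees of the hook step once its products and solves are counted. When the Hessian can be shifted at no extra cost, these results favor doing so. When only an unshifted solver is available, the change of right-hand side in Eq. (8) gives the best possible condition-free rate.

We have not tested the new algorithms numerically. The sharp bounds for nonconvex problems, for a prescribed modulus of strong convexity, and for the Gauss–Newton model of nonlinear equations are not settled here.

## References

[1] H. Al Daas, N.I.M. Gould, Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems, arXiv:2511.11135, 2025.

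[2] Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019) 327–360.

[3] F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010) 384–414.

[4] R.H. Byrd, R.B. Schnabel, G.A. Shultz, Approximate solution of the trust region problem by minimization over two-dimensional subspaces, Math. Program. 40 (1988) 247–263.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, Adv. Neural Inf. Process. Syst. 33, 2020.

[6] C. Cartis, N.I.M. Gould, Ph.L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180, 2017.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, Proc. 64th IEEE Symp. on Foundations of Computer Science, 2023.

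[8] J.E. Dennis, R.B. Schnabel, Numerical Methods for Unconstrained Optimization and Nonlinear Equations, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[9] N. Doikov, Primal acceleration of Newton's method, arXiv:2608.21359, 2026.

[10] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, M. Takáč, A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate, Adv. Neural Inf. Process. Syst. 35, 2022.

[11] F. Jarre, Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program. 158 (2016) 23–34.

[12] S.P. Karimireddy, S.U. Stich, M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413, 2018.

[13] B.J. McCartin, A model-trust region algorithm utilizing a quadratic interpolant, J. Comput. Appl. Math. 91 (1998) 249–259.

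[14] K. Mishchenko, Regularized Newton method with global $O(1/k^2)$ convergence, SIAM J. Optim. 33 (2023) 1440–1462.

[15] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092–1125.

[16] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[17] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006) 177–205.

[18] M.J.D. Powell, A hybrid method for nonlinear equations, in: P. Rabinowitz (Ed.), Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970, pp. 87–114.

[19] T. Sun, Q. Tran-Dinh, Generalized self-concordant functions: a recipe for Newton-type methods, Math. Program. 178 (2019) 145–213.

[20] A.L. Yuille, A. Rangarajan, The concave-convex procedure, Neural Comput. 15 (2003) 915–936.
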